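# A Short Proof of Angluin's Theorem on Inference from Positive Data

Claude

*Autonomous unpublished manuscript*

Angluin (1980) showed that an indexed family of nonempty recursive languages can be inferred from positive data exactly when finite "telltale" subsets of its languages can be enumerated uniformly. We give a simpler, self-contained proof of this theorem in its full effective form. Telltales are obtained by repeating one step: find a sample on which the machine's guess omits the least string not yet shown, and show that string. No locking sequence is constructed, and no two guesses are compared. As a consequence, a family of infinite, uniformly recursive languages can be inferred exactly when the least unseen string can be computably predicted in the limit.

## 1. INTRODUCTION

In the model of Gold (1967), a machine reads a list of the strings of an unknown language and must eventually settle on a correct name for it. A guess that is too large is never contradicted by the list, so the machine needs some other reason to trust a guess. Angluin (1980, Theorem 1) identified this reason for indexed families of nonempty recursive languages. Each language must have a finite subset, its telltale, that lies in no smaller language of the family, and the telltales must be uniformly enumerable. Lange, Zeugmann, and Zilles (2008) survey the theory built on this result.

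The harder half of the theorem extracts telltales from a successful machine. The proofs of it known to us pass through a *locking sequence*, a finite sample after which further strings of the language cannot move the machine from a correct guess. Angluin builds one by alternating between a search for a change of guess and the next term of a separately generated presentation. She shows that this process stops, that the final guess is then permanent and correct, and that the sample is therefore a telltale. Alternatively, one can first prove the locking sequence lemma of Blum and Blum (1975), as in Jain, Osherson, Royer, and Sharma (1999) or, in a recent noneffective setting, Cipriani, Ritter, and San Mauro (2026). To enumerate the telltale, one must then add a search for such a sequence.

Our proof omits this intermediate object. It uses a single decidable notion, a *correction*, and prolongs a sequence of corrections for as long as possible. Each correction both exposes a wrong guess and supplies the next missing string, so the sequence cannot go on forever. A smaller language of the family that contained the sample would provide one more correction, so the final sample is a telltale. The auxiliary presentation, the tracking of changes of guess, and the proof that the machine is locked on a correct index all disappear.

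Several ingredients are borrowed. Extending a sample until the extension fails is the scheme of Blum and Blum and of Angluin. Misleading a machine and then showing it one more string is Gold's argument against families containing all finite languages and an infinite one. Kalavasis, Mehrotra, and Velegkas (2024) derive the existence of telltales, without enumerability, for algorithms whose outputs need not converge. Closest in form to our construction is the "genuine-error chain" that Li, Han, Jiang, and Gao (2026, Section 3.2) use for language generation. That chain is noneffective, and it requires progress through the language as a separate condition. For the easier half of the theorem we keep Angluin's machine and only shorten its verification. Our contribution is the rule of extension, which lets one test do all the work in the harder half.

## 2. DEFINITIONS

Fix a finite alphabet $\Sigma$. Order $\Sigma^*$ by length and then alphabetically, so that each string has finitely many predecessors. The word "least," applied to strings, refers to this order. An *indexed family of nonempty recursive languages* is a sequence $L_1, L_2, \ldots$ of nonempty subsets of $\Sigma^*$ for which "$x \in L_i$" is decidable from $x$ and $i$. A *presentation* of $L$ is an infinite sequence whose set of entries is $L$.

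The letters $\sigma$ and $\tau$ denote finite sequences of strings, and $\sigma x$ is $\sigma$ followed by the string $x$. We say $\sigma$ *extends* $\tau$ if $\tau$ is an initial segment of $\sigma$, and that it does so *properly* if also $\sigma \neq \tau$.

An *inference machine* is a total computable function $M$ from finite sequences of strings to positive integers, called *guesses*. It *infers* the family if, for each language $L$ of the family and each presentation of $L$, there is a $j$ with $L_j = L$ such that $M(\sigma) = j$ for all sufficiently long initial segments $\sigma$. A family is *inferrable from positive data* if some machine infers it.

Angluin's machines request strings and emit guesses at their own pace, and may stop doing either. This gives the same notion of inferrability, for a standard reason. Given such a machine and a sequence $\sigma$ of length $n$, run it on $\sigma$ for $n$ steps, during which it requests at most $n$ strings. Let $M(\sigma)$ be its latest guess, or 1 if it has made none. If its guesses on a presentation converge to $j$, or end with $j$, then $M(\sigma) = j$ for all long initial segments. Conversely, a machine of her kind can output $M(\sigma)$ after each request.

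## 3. THE CHARACTERIZING CONDITION

Informally, the condition asks for finite evidence for $L_i$ that rules out every smaller language of the family. The evidence must be listed effectively, but we need not be able to tell when the list is complete.

**Condition 1.** There is an algorithm that, given $i$, enumerates a set $T_i$ with these properties:

(i) $T_i$ is finite;

(ii) $T_i \subseteq L_i$;

(iii) no $j$ satisfies $T_i \subseteq L_j \subsetneq L_i$.

**THEOREM 1** (Angluin). *Let $L_1, L_2, \ldots$ be an indexed family of nonempty recursive languages. Some machine infers it from positive data if and only if Condition 1 holds.*

*Proof.* Assume Condition 1, and let $T_g^{(n)}$ be the part of $T_g$ enumerated in $n$ steps. On a sequence of length $n$ with set of entries $S_n$, guess the least $g \le n$ that passes the decidable test
$$T_g^{(n)} \subseteq S_n \subseteq L_g,$$
or 1 if none does. Let a language $L$ of the family be presented. For fixed $g$, since $T_g$ is finite, the test eventually has the same truth value as $T_g \subseteq L \subseteq L_g$. By (ii) and (iii), this holds exactly when $L_g = L$. So from some point on, the least index of $L$ passes and the finitely many smaller indices fail. The machine therefore infers the family.

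Conversely, let $M$ infer the family, and fix $i$. Call a sequence $\sigma x$ of elements of $L_i$ a *correction* if
$$x \text{ is the least element of } L_i \text{ not in } \sigma, \qquad\text{and}\qquad x \notin L_{M(\sigma)}.$$
This is decidable, uniformly in $i$. Let $\tau_0$ be empty. Let $\tau_{n+1}$ be the first correction that properly extends $\tau_n$, if there is one, in a fixed effective list of all finite sequences. Enumerate the entries of each $\tau_n$ into $T_i$ as it is found. Then (ii) holds.

By induction, $\tau_n$ contains the $n$ least elements of $L_i$, since each step ends by adding the least one still missing. If every $\tau_n$ existed, they would thus be initial segments of a presentation of $L_i$ on which $M$ guesses wrongly infinitely often, namely just before the last entry of each of $\tau_1, \tau_2, \ldots$. So there is a last one, $\tau$, and $T_i$ is its set of entries. This proves (i).

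Suppose $T_i \subseteq L_j \subsetneq L_i$, and let $x$ be the least element of $L_i - L_j$. Continue $\tau$ to a presentation of $L_j$. A sufficiently long initial segment $\sigma$ of it extends $\tau$, contains the finitely many elements of $L_i$ that precede $x$, and has $L_{M(\sigma)} = L_j$. Since $x \notin L_j$, the sequence $\sigma x$ is a correction. It properly extends $\tau$, a contradiction. This proves (iii). ∎

## 4. OTHER CONDITIONS

The second half of the proof asks only one question about each guess, namely whether it contains a particular string. We can therefore replace the machine by anything that answers this question well enough.

**Condition P.** There is a decidable relation "$\sigma$ accepts $x$" such that, for each language $L$ of the family and each presentation of $L$,

(a) all but finitely many initial segments $\sigma$ accept the least element of $L$ not in $\sigma$, whenever that element exists;

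(b) for each $x \notin L$, infinitely many initial segments do not accept $x$.

**COROLLARY 1.** *An indexed family of nonempty recursive languages is inferrable from positive data if and only if it satisfies Condition P.*

*Proof.* If $M$ infers the family, let $\sigma$ accept $x$ when $x \in L_{M(\sigma)}$. Both (a) and (b) hold.

Conversely, given Condition P, construct $T_i$ as above, with "$\sigma$ does not accept $x$" in place of "$x \notin L_{M(\sigma)}$." An infinite sequence $\tau_0, \tau_1, \ldots$ would contradict (a) for $L_i$. In the proof of (iii), property (b) for $L_j$ supplies an arbitrarily long $\sigma$ that does not accept $x$. So Condition 1 holds, and Theorem 1 applies. ∎

For example, it is enough that a machine's guesses eventually all name the right language, in any fixed uniformly recursive family of hypotheses. They need not converge to one index. We claim no novelty for this case; see Berger et al. (2020) for comparisons of such criteria.

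Kleinberg and Mullainathan (2024) showed that for every indexed family of infinite recursive languages one can eventually output *some* unseen string of the presented language. The situation changes if we ask for the least one.

**COROLLARY 2.** *An indexed family of infinite recursive languages is inferrable from positive data if and only if there is a total computable $G$ with the following property. On each presentation of each language $L$ of the family, $G(\sigma)$ is the least element of $L$ not in $\sigma$, for all but finitely many initial segments $\sigma$.*

*Proof.* Given $M$, let $G(\sigma)$ be the least element of the infinite set $L_{M(\sigma)}$ not in $\sigma$. Given $G$, let $\sigma$ accept $x$ when $x = G(\sigma)$. Then (a) is immediate, and (b) holds because $G(\sigma)$ eventually lies in $L$. Apply Corollary 1. ∎

## 5. AN EXAMPLE

The last correction need not be a locking sequence. Identify strings, in order, with the positive integers. Let $L_1 = \{1\}$, let $L_2$ be the set of odd numbers, and let $L_k$ be the set of all positive integers for $k \ge 3$. Define $M$ by the first of these rules that applies:

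- guess 1 if the sample contains nothing other than 1;
- guess 3 if it contains an even number or has fewer than ten distinct entries;
- guess 2.

This machine infers the family.

Take $i = 2$. Only the guess 1 omits an odd number, so the corrections are the sequences $\langle 1, \ldots, 1, 3\rangle$ with at least one 1. None properly extends another, so $T_2 = \{1, 3\}$. On the last correction $M$ guesses 3, which is wrong, and further odd numbers will make it change that guess. Indeed, every locking sequence for $M$ on $L_2$ has at least ten distinct entries. The construction has found a telltale without reaching a point where the machine has settled.

## 6. REMARKS

The last search in the construction never ends, so $T_i$ is enumerated with no signal that it is complete. This is unavoidable: Angluin (1980, Theorem 3) gives an inferrable family for which no halting algorithm lists telltales.

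The test $x \notin L_{M(\sigma)}$ uses the recursiveness of the languages, which is a hypothesis of Theorem 1. We make no claim for families that are only recursively enumerable.
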